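# A Short Proof of Quadratic Convergence for an $O(\sqrt{n}L)$-Iteration Algorithm for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye, Tapia and Zhang showed that the large-step Mizuno-Todd-Ye algorithm has $O(\sqrt{n}L)$-iteration complexity, that its duality gap converges superlinearly if the iterates converge, and that it converges quadratically if the problem is nondegenerate. We give a short, self-contained proof of all their conclusions. Like later proofs, it needs neither of these two hypotheses. The local analysis reduces to one identity and the fact that a vector has finitely many possible sign patterns, and it never refers to an optimal solution. As in the original, the corrector must return to the inner neighborhood, whose radius is $\beta<1/2$. We verify this for $\beta\le 1-1/\sqrt2$, which includes the usual $\beta=1/4$, and show that the algorithm can break down for $\beta$ near $1/2$.

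**Key words:** Linear programming, predictor-corrector, quadratic convergence, sign patterns

**Abbreviated title:** A short proof of quadratic convergence for LP

## 1. Introduction

This note concerns the linear program (LP)

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ \ x\ge0,$$

together with its dual (LD)

$$\max\ b^Ty\quad\text{s.t.}\quad A^Ty+s=c,\ \ s\ge0.$$

Here $A\in\mathbf R^{m\times n}$ has rank $m$, and both problems have strictly feasible points. The duality gap of a feasible pair $(x,s)$ is $x^Ts$, and a pair with zero gap is optimal.

Ye, Tapia and Zhang [13] studied the predictor-corrector algorithm of Mizuno et al. [3]. Their proof of superlinear convergence assumes that the iterates converge, and relies on the strict complementarity theorem of Güler and Ye [1]. Their proof of quadratic convergence assumes nondegeneracy, and relies on an estimate of Zhang et al. [14]. Ye et al. [12] and Mehrotra [2] later removed both assumptions.

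The standard proof of this stronger result ([12]; see also [11, Chapter 7]) shows that the predictor direction is $O(x^Ts)$, in four stages:

1. Partition the variables by means of a strictly complementary solution.
2. Use centrality to estimate the size of the variables in each class.
3. Bound the components of the direction that belong to the small variables.
4. Bound the other components through a weighted least-squares problem.

Other analyses compare the Newton step with a nearby solution or use error bounds, e.g. Potra and Sheng [7] and Tseng [9]. Nesterov and Tunçel [5] avoid the partition, for a different algorithm, by assuming a sharp dual optimum.

Our aim is to replace all four stages by one observation: every direction that preserves the equality constraints and agrees in sign with the predictor direction decreases the gap. As there are finitely many sign patterns, the bound $O(x^Ts)$ follows (Lemma 3). It holds at every strictly feasible point, central or not. We need no strict complementarity, no error bound, and not even boundedness of the iterates.

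The ingredients have precedents. Lemma 3 is a primal-dual form of an inequality from the analysis of the primal affine-scaling method, due to Tseng and Luo [10] (see also Monteiro et al. [4]). That inequality bounds the length of the direction by a constant times the decrease in the objective. Sign patterns were used to bound scaled projections by Stewart [8] and O'Leary [6]. Section 2 is the standard calculation of [3] and [13], included so that no result has to be quoted. What is offered here is the direct proof of Lemma 3 and its use in place of the whole local analysis, a route we have not seen in the literature.

## 2. The Predictor-Corrector Algorithm

Write $X=\mathrm{diag}(x)$, $D_x=\mathrm{diag}(d_x)$, and so on. Let $e$ be the all-ones vector, $\|\cdot\|$ the Euclidean norm, and $\Omega$ the set of feasible pairs with $(x,s)>0$. With $\mu=x^Ts/n$, put

$$\mathcal N(\alpha)=\{(x,s)\in\Omega:\ \|Xs-\mu e\|\le\alpha\mu\}.$$

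The directions that preserve the equality constraints form the subspace

$$V=\{(h_x,h_s):\ h_x\in\ker A,\ \ h_s\in\operatorname{range}A^T\}\subset\mathbf R^{2n}.$$

Below, "orthogonality" always refers to $\ker A\perp\operatorname{range}A^T$. The search direction at $(x,s)\in\Omega$ with parameter $\gamma$ is the unique $d=(d_x,d_s)\in V$ with

$$Xd_s+Sd_x=\gamma\mu e-Xs.\tag{1}$$

Let $x(\theta)=x+\theta d_x$, $s(\theta)=s+\theta d_s$ and $\mu(\theta)=x(\theta)^Ts(\theta)/n$. By (1) and orthogonality,

$$X(\theta)s(\theta)=(1-\theta)Xs+\theta\gamma\mu e+\theta^2D_xd_s,\qquad \mu(\theta)=(1-\theta+\theta\gamma)\mu.\tag{2}$$

The second-order term satisfies

$$\|D_xd_s\|\le\frac{\sqrt2}{4}\sum_{j=1}^n\frac{(\gamma\mu-x_js_j)^2}{x_js_j}.\tag{3}$$

To see this, let $u=(XS)^{-1/2}(Xd_s+Sd_x)$ and $v=(XS)^{-1/2}(Xd_s-Sd_x)$. Then $u_j^2-v_j^2=4(d_x)_j(d_s)_j$, and summing gives $\|u\|=\|v\|$. Hence $16\|D_xd_s\|^2\le\sum_j(u_j^4+v_j^4)\le2\|u\|^4$, which is (3).

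Fix $0<\beta<1/2$. Iteration $k$ starts from $(x^k,s^k)\in\mathcal N(\beta)$. The *predictor step* solves (1) there with $\gamma=0$. It moves to $(\hat x^k,\hat s^k)=(x(\theta^k),s(\theta^k))$, where $\theta^k$ is the largest number in $[0,1]$ such that

$$\|X(\theta)s(\theta)-\mu(\theta)e\|\le2\beta\mu(\theta)\quad\text{for all }0\le\theta\le\theta^k.\tag{4}$$

For this direction we write $\delta^k=D_xd_s/\mu^k$.

**Lemma 1.** The pair $(\hat x^k,\hat s^k)$ lies in $\mathcal N(2\beta)$ if $\theta^k<1$, and is optimal if $\theta^k=1$. In both cases

$$\beta(1-\theta^k)\le(\theta^k)^2\|\delta^k\|.\tag{5}$$

**Proof.** For $\theta\in[0,\theta^k]$ with $\theta<1$, (4) gives $x_j(\theta)s_j(\theta)\ge(1-2\beta)(1-\theta)\mu^k>0$, so no component vanishes. The first assertion follows by continuity, since $\mu(1)=0$.

Inequality (5) is trivial if $\theta^k=1$. Otherwise, by maximality, (4) holds with equality at $\theta^k$, and (2) gives

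$$2\beta(1-\theta^k)=\big\|(1-\theta^k)(X^ks^k/\mu^k-e)+(\theta^k)^2\delta^k\big\|\le\beta(1-\theta^k)+(\theta^k)^2\|\delta^k\|.\qquad∎$$

If $\theta^k=1$ we stop. Otherwise the *corrector step* solves (1) at $(\hat x^k,\hat s^k)$ with $\gamma=1$, and sets $(x^{k+1},s^{k+1})=(\hat x^k+d_x,\hat s^k+d_s)$. By (2),

$$(x^{k+1})^Ts^{k+1}=(\hat x^k)^T\hat s^k=(1-\theta^k)(x^k)^Ts^k.\tag{6}$$

The next iteration is defined provided that the new pair lies in $\mathcal N(\beta)$.

**Lemma 2.** If $\beta\le1-1/\sqrt2$, then $(x^{k+1},s^{k+1})\in\mathcal N(\beta)$.

**Proof.** At $(x,s)=(\hat x^k,\hat s^k)\in\mathcal N(2\beta)$, inequality (3) with $\gamma=1$ gives

$$\|D_xd_s\|\le\frac{\sqrt2\,\beta^2}{1-2\beta}\,\mu\le\beta\mu.$$

By (2), $X(\theta)s(\theta)\ge(1-\theta)Xs+\theta(1-\beta)\mu e>0$ on $[0,1]$, so the step preserves positivity. Also $\mu(1)=\mu$ and $\|X(1)s(1)-\mu e\|=\|D_xd_s\|\le\beta\mu$. ∎

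## 3. Quadratic Convergence

In view of (5) and (6), we only need to show that the predictor direction is short.

**Lemma 3.** There is a constant $M$, depending only on $A$, $b$ and $c$, such that at every $(x,s)\in\Omega$ the solution $d$ of (1) with $\gamma=0$ satisfies

$$\|d\|\le M\,x^Ts.$$

**Proof.** For $h\in V$ let

$$\ell(h)=-s^Th_x-x^Th_s,$$

the decrease of the gap along $h$. Any two feasible pairs differ by an element of $V$. So, by orthogonality, the linear function $\ell$ on $V$ is the same for all $(x,s)\in\Omega$. Summing the components of (1) gives $\ell(d)=x^Ts$, and in particular $d\ne0$.

Multiplying (1) by $X^{-1}$ and by $S^{-1}$ gives $-s=d_s+X^{-1}Sd_x$ and $-x=d_x+S^{-1}Xd_s$. By orthogonality again,

$$\ell(h)=\sum_{j=1}^n\frac{s_j}{x_j}(d_x)_j(h_x)_j+\sum_{j=1}^n\frac{x_j}{s_j}(d_s)_j(h_s)_j\qquad\text{for all }h\in V.\tag{7}$$

Let $K$ be the set of unit vectors $h\in V$ such that, for $1\le i\le 2n$, we have $h_i\ge0$ if $d_i>0$, $h_i\le0$ if $d_i<0$, and $h_i=0$ if $d_i=0$. This set is compact and contains $d/\|d\|$. For $h\in K$ all terms of (7) are nonnegative and at least one is positive. Therefore $\min_K\ell>0$.

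This minimum depends on $(x,s)$ only through the sign pattern of $d$, so it takes finitely many values as $(x,s)$ ranges over $\Omega$. Call the smallest $1/M$. Then $x^Ts=\ell(d)\ge\|d\|/M$. ∎

**Algorithm (Large-step predictor-corrector)**

Choose $0<\beta<1/2$ and $(x^0,s^0)\in\mathcal N(\beta)$, and repeat the two steps of Section 2.

We call the Algorithm *well defined* if every corrector step ends in $\mathcal N(\beta)$. In [13] this property is part of the description of the method; we return to it in Section 4. The conclusions below are numbered as in [13].

**Theorem.** Let $0<\beta\le1-1/\sqrt2$. More generally, let $0<\beta<1/2$ and suppose that the Algorithm is well defined. Then

(i) The Algorithm reduces the gap to at most $2^{-L}(x^0)^Ts^0$ within $\lceil2\sqrt{n/\beta}\,L\rceil=O(\sqrt nL)$ iterations.

Unless it stops at an optimal pair after finitely many iterations, we also have

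(ii) $1-\theta^k\to0$.

(iii) $(x^k)^Ts^k\to0$ Q-superlinearly.

(iv) Every component of $X^ks^k$ tends to $0$ Q-superlinearly.

(v) $1-\theta^k\le C\,(x^k)^Ts^k$ for all $k$, where $C=nM^2/(2\beta)$.

(vi) $(x^k)^Ts^k\to0$ Q-quadratically.

**Proof.** Inequality (3) with $\gamma=0$ gives $\|\delta^k\|\le n/2$. By (5), either $\theta^k\ge1/2$ or $(\theta^k)^2\ge\beta/n$. In both cases $\theta^k\ge\frac12\sqrt{\beta/n}$. With (6), this proves (i) and shows that $(x^k)^Ts^k\to0$.

By (5) and Lemma 3,

$$\beta(1-\theta^k)\le\frac{\|D_xd_s\|}{\mu^k}\le\frac{\|d\|^2}{2\mu^k}\le\frac{nM^2}{2}\,(x^k)^Ts^k.$$

This is (v), and (ii) follows. Substituting (v) in (6) gives

$$(x^{k+1})^Ts^{k+1}\le C\big((x^k)^Ts^k\big)^2,$$

which proves (vi) and (iii). Finally, consecutive iterates lie in $\mathcal N(\beta)$, so

$$\frac{x_j^{k+1}s_j^{k+1}}{x_j^ks_j^k}\le\frac{(1+\beta)\mu^{k+1}}{(1-\beta)\mu^k}=\frac{1+\beta}{1-\beta}\,(1-\theta^k)\to0,$$

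which is (iv). ∎

## 4. Further Remarks

The proof also covers the explicit step length proposed in [13],

$$\theta^k=\frac{2}{\sqrt{1+4\|\delta^k\|/\beta}+1}.$$

This value makes (5) an equality. Hence $\theta^2\|\delta^k\|\le\beta(1-\theta)$ for $0\le\theta\le\theta^k$, and (4) follows from (2) and the triangle inequality. The Theorem requires nothing of the step length beyond (4) and (5).

In [13] the return of the corrector to $\mathcal N(\beta)$ is quoted from [3] for every $\beta<1/2$. It does not hold throughout that range, so the proviso in the Theorem cannot be dropped. Take $\beta=0.49$, $n=10$, and

$$A=(1,1,0,\dots,0),\quad b=5,\quad c=s^0=(24,25,90,\dots,90)^T,\quad x^0=(2,3,1,\dots,1)^T.$$

Then $\mu^0=84.3$ and $\|X^0s^0/\mu^0-e\|\approx0.484<\beta$. The predictor direction is

$$d_x=\left(\tfrac3{61},-\tfrac3{61},-1,\dots,-1\right)^T,\qquad d_s=-\tfrac{1500}{61}A^T,$$

and (4) gives $\theta^0\approx0.970820$. At the predicted point,

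$$(\hat x_1,\hat x_2)\approx(2.0477,\ 2.9523),\qquad(\hat s_1,\hat s_2)\approx(0.1274,\ 1.1274),\qquad\hat\mu\approx2.4598.$$

The corrector has $d_s=tA^T$ for some $t$, and (1) gives $x^1_j=(\hat\mu-t\hat x_j)/\hat s_j$ for $j=1,2$. The constraint $x^1_1+x^1_2=5$ yields $t\approx0.882$, so $x^1_2\approx-0.13$. Thus the first iteration already leaves the feasible region.

## References

[1] O. Güler and Y. Ye, "Convergence behavior of interior-point algorithms," *Mathematical Programming* **60** (1993) 215-228.

[2] S. Mehrotra, "Quadratic convergence in a primal-dual method," *Mathematics of Operations Research* **18** (1993) 741-751.

[3] S. Mizuno, M. J. Todd and Y. Ye, "On adaptive-step primal-dual interior-point algorithms for linear programming," *Mathematics of Operations Research* **18** (1993) 964-981.

[4] R. D. C. Monteiro, T. Tsuchiya and Y. Wang, "A simplified global convergence proof of the affine scaling algorithm," *Annals of Operations Research* **47** (1993) 443-482.

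[5] Yu. Nesterov and L. Tunçel, "Local superlinear convergence of polynomial-time interior-point methods for hyperbolic cone optimization problems," arXiv:1412.1857, 2014.

[6] D. P. O'Leary, "On bounds for scaled projections and pseudoinverses," *Linear Algebra and its Applications* **132** (1990) 115-117.

[7] F. A. Potra and R. Sheng, "A superlinearly convergent primal-dual infeasible-interior-point algorithm for semidefinite programming," *SIAM Journal on Optimization* **8** (1998) 1007-1028.

[8] G. W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra and its Applications* **112** (1989) 189-193.

[9] P. Tseng, "Error bounds and superlinear convergence analysis of some Newton-type methods in optimization," in G. Di Pillo and F. Giannessi, eds., *Nonlinear Optimization and Related Topics*, Kluwer (Dordrecht), 2000.

[10] P. Tseng and Z.-Q. Luo, "On the convergence of the affine-scaling algorithm," *Mathematical Programming* **56** (1992) 301-319.

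[11] S. J. Wright, *Primal-Dual Interior-Point Methods*, SIAM (Philadelphia, PA), 1997.

[12] Y. Ye, O. Güler, R. A. Tapia and Y. Zhang, "A quadratically convergent $O(\sqrt nL)$-iteration algorithm for linear programming," *Mathematical Programming* **59** (1993) 151-162.

[13] Y. Ye, R. A. Tapia and Y. Zhang, "A superlinearly convergent $O(\sqrt nL)$-iteration algorithm for linear programming," technical report, July 1991.

[14] Y. Zhang, R. A. Tapia and J. E. Dennis, "On the superlinear and quadratic convergence of primal-dual interior point linear programming algorithms," *SIAM Journal on Optimization* **2** (1992) 304-324.
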